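# Reservoirs That Separate All Suffixes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reservoir stack machine simulates an LR(1)-automaton under the hypothesis that its reservoir makes certain suffixes linearly separable from all other words. One would expect longer suffixes to need more neurons. We show that a single finite tanh reservoir can separate all suffixes of all lengths, in exact arithmetic, and that a random reservoir does so if it is driven strongly enough. For $q$ one-hot coded letters and independent Gaussian weights, $O(\log(q/\delta))$ neurons suffice with probability $1-\delta$, at every positive spectral radius, once the input gain is sufficiently large. The order $\log q$ is optimal for this distribution. At sufficiently small gain, the same reservoir with $m$ neurons almost surely fails on a suffix of length $m+1$, as does every linear reservoir. With designed weights, exactly $2N$ neurons are needed to separate every union of $N$ suffixes. Finally, we prove that the margin of every bounded reservoir decays exponentially with the suffix length, and we determine the optimal exponent for two neurons.

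## 1 Introduction

Echo state networks are recurrent neural networks in which only the output layer is trained. Paaßen, Schulz, and Hammer (2021) combined such a network with a stack and called the result a reservoir stack machine. Their main theorem states that this machine can simulate any LR(1)-automaton if the reservoir is rich enough. The central requirement is that, for every word $w$ occurring in a rule of the automaton, a hyperplane separates the states of all words ending in $w$ from the states of all other words.

This requirement ties the reservoir to the task, whereas a reservoir is meant to be drawn before the task is known. It is also hard to check, because each separation consists of infinitely many inequalities. Paaßen et al. support it with a plot for single letters and with the observation that the state of a contractive reservoir is dominated by recent inputs. A delay line satisfies the requirement, but its size grows with the length of the rules.

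In this paper, we determine how far this dependence on the automaton can be removed. We call a reservoir *completely separating* if it separates every word over its alphabet. Such a reservoir satisfies the hypotheses of the simulation theorem for all automata over that alphabet at once. Our contributions are the following.

- We prove that a Gaussian tanh reservoir with $m$ neurons and $q$ one-hot coded letters is completely separating for all sufficiently large input gains, with probability $1-O(q^3e^{-c_0m})$ for an absolute constant $c_0>0$. We also show that such a reservoir needs $\Omega(\log q)$ neurons at any gain (Theorems 3 and 4). This is our main result.
- We show that contraction alone does not suffice. Every linear reservoir, and almost every tanh reservoir at sufficiently small gain, fails on a word of length $m+1$ (Theorem 1).
- We construct one completely separating reservoir with two neurons that serves alphabets of all finite sizes. More generally, $2N$ neurons are necessary and sufficient for unions of $N$ suffixes (Theorem 2).
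- We bound the worst margin at suffix length $k$ by $O(q^{-2k/(m-1)})$ for every bounded reservoir with $m\ge2$ neurons. The exponent is optimal for $m=2$ (Theorem 5).

These results concern what a readout can represent, and we make no claim about training. Our proof for random reservoirs uses saturated neurons and does not estimate the required gain.

Section 2 covers background and related work. Section 3 contains the constructions and proofs.

## 2 Background and Related Work

We first recall the separation hypothesis and then relate it to work on reservoir memory and on convexity.

### 2.1 Reservoirs and Reservoir Stack Machines

Let $\Gamma$ be an alphabet of $q\ge2$ letters, each coded by a vector. The coding is *one-hot* if the letters are the standard basis of $\mathbb R^q$. We write $\varepsilon$ for the empty word, $|\cdot|$ for the Euclidean norm, and $Q=[-1,1]^m$. We number the letters of a word from its end, so that $w=w_k\cdots w_1$ has last letter $w_1$.

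**Definition 1** (Separating reservoir; Paaßen et al., 2021). A reservoir $(U,W,\sigma)$ with $m$ neurons assigns to each word $x\in\Gamma^*$ a state $h(x)\in\mathbb R^m$ via

$$h(\varepsilon)=0,\qquad h(xa)=f_a(h(x)),\qquad f_a(h)=\sigma(Ua+Wh),$$

where $\sigma$ acts on each coordinate. The reservoir is *$w$-separating* if there is an affine function $\phi$ such that $\phi(h(x))>0$ exactly when $w$ is a suffix of $x$.

We abbreviate $u_a=Ua$. In a reservoir $(sU,\rho W,\tanh)$, we call $s$ the *input gain*. The factor $\rho$ controls the spectral radius. The *echo state property* requires that the influence of the initial state fades, uniformly in the input. A tanh reservoir has this property whenever all $f_a$ are contractions of $Q$ in a common norm.

Theorem 3 of Paaßen et al. constructs classifiers with which a reservoir stack machine simulates a given LR(1)-automaton. Besides the echo state property, it has two hypotheses:

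1. The reservoir is $w$-separating for each stack suffix and each lookahead symbol $w$ in a rule.
2. No accepting nonterminal shares its state with a different word.

Our results concern these hypotheses, so we do not need the dynamics of the stack.

### 2.2 Memory and Separation in Reservoirs

Contractive networks cluster their states by suffix and can be approximated by machines with finite memory (Hammer and Tiňo, 2003; Gallicchio and Micheli, 2011). This does not imply linear separability, because one cluster may lie in the convex hull of the others. Universal approximation theorems let the reservoir grow with the target (Grigoryeva and Ortega, 2018). Boutaib (2024) studies a different notion of separation, namely expected distances between states of random linear reservoirs. We know of no earlier result in which a random reservoir of fixed size separates all suffixes of all lengths.

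The capacity of a reservoir to reconstruct past inputs, or functions of them, is bounded by its number of neurons (Jaeger, 2002; Dambre et al., 2012). These bounds concern squared error, whereas Definition 1 only asks for the correct sign. For activations that are linear near zero and constant far from zero, weak input maximizes the memory capacity and strong input minimizes it (Ballarin et al., 2025). We find the opposite ordering for suffix separation. That strong input can induce the echo state property is known from Manjunath and Jaeger (2013).

### 2.3 Convexity and Contractive Dynamics

The maps $f_a$ form an iterated function system, and we ask that every piece of the generated set can be cut off by a hyperplane. Planar similarities behave very differently: under an open convex set condition, the extreme points of the attractor have dimension zero (Tetenov and Davydkin, 2002). Specially chosen affine maps can have attractors on a parabola (Feng and Käenmäki, 2018).

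Our designed reservoir is a special system of this kind. It combines a Cantor coding of words, as in Siegelmann and Sontag (1995), with the neighborliness of cyclic polytopes (Gale, 1963), which Grivas et al. (2024) applied to output layers. A random reservoir comes with no such algebraic structure. For that case we use invariant cones, bounded distortion, and the graph transform, which are standard tools of hyperbolic dynamics (see Hirsch et al., 1977). The packing argument for margins follows Dudley (1974) and Bronshtein and Ivanov (1975).

## 3 Method

We begin with the property that we want to achieve.

**Definition 2** (Complete separation). A reservoir is *completely separating* if it is $w$-separating for every $w\in\Gamma^*$.

Such a reservoir satisfies both hypotheses from Section 2.1 for every automaton whose symbols lie in $\Gamma$. The first is immediate. For the second, let $x\ne y$, with $x$ at least as long as $y$. Then $x$ is not a suffix of $y$, so the affine function for $x$ shows that $h(x)\neq h(y)$.

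As an example, take the letters $a=1,\dots,q$ and the two-neuron update

$$h_1\leftarrow\tanh(a+h_1/2),\qquad h_2\leftarrow\tanh(a+1+h_1/2).$$

The first neuron places all words with a given suffix in one interval. The second neuron bends this axis into a strictly concave arc, from which a chord cuts off any interval. Theorem 2 makes this precise. Our main task is to recover a similar curvature in a reservoir whose weights are random.

### 3.1 Theory

We first show that linear and nearly linear dynamics are insufficient, however contractive they are.

**Theorem 1.** *Let $a\ne b$ be letters.*

*(a) A reservoir with $m$ neurons and $\sigma=\mathrm{id}$ separates at most $2\sum_{j=0}^{m-1}\binom{k-1}{j}$ words in $\{a,b\}^k$ for each $k\geq1$. In particular, it fails on a word of length $m+1$.*

*(b) Let the coding be one-hot. For almost every $(U,W)$ there is a word $w\in\{a,b\}^{m+1}$ such that, for every $\rho>0$ and all sufficiently small $s>0$, the reservoir $(sU,\rho W,\tanh)$ is not $w$-separating.*

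*Proof.* Put $\Delta=u_a-u_b$. In a linear reservoir, changing $w_j$ from $b$ to $a$ adds $W^{j-1}\Delta$ to the state.

(a) Let $v$ be the linear part of a function that separates $w$. Changing one letter of $w$ must decrease this function. Hence $v\cdot W^{j-1}\Delta$ is positive if $w_j=a$ and negative if $w_j=b$. The number of strict sign patterns of $k$ linear forms on $\mathbb R^m$ is at most the stated sum (Cover, 1965). For $k=m+1$, the sum is $2^{m+1}-2$.

(b) Outside the zero sets of finitely many nonzero polynomials, the vectors $\Delta,\dots,W^{m-1}\Delta$ form a basis, and all coefficients $\beta_0,\dots,\beta_m$ of the characteristic polynomial of $W$ are nonzero. Set $w_{j+1}=b$ if $\beta_j>0$, and $w_{j+1}=a$ otherwise. Let $y^j$ be $w$ with the letter $w_{j+1}$ switched. In the linear reservoir $(U,\rho W,\mathrm{id})$,

$$h(y^j)-h(w)=\operatorname{sign}(\beta_j)\,\rho^jW^j\Delta\qquad(0\le j\le m).$$

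These $m+1$ vectors span $\mathbb R^m$. By the Cayley–Hamilton theorem, their combination with the positive weights $|\beta_j|\rho^{-j}$ vanishes. Thus $h(w)$ is interior to the simplex with vertices $h(y^j)$, a property that survives small perturbations.

For each fixed word, the state in $(sU,\rho W,\tanh)$, divided by $s$, converges to the linear state as $s\to0$. So for small $s$, the state of $w$ lies in the convex hull of states of words that do not end in $w$. ∎

Next, we generalize the example above. We say that a reservoir *separates all unions of $N$ suffixes* if, for any $N$ words, some affine function of $h(x)$ is positive exactly when $x$ ends in at least one of them. The case $N=1$ is complete separation.

**Theorem 2.** *Let $m=2N$ and code the letters $a=1,\dots,q$ as vectors $(a,1)$. For every $q\geq2$, the reservoir*

$$f_a(h)_i=\tanh(a+i-1+h_1/2)\qquad(1\le i\le m)$$

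*has the echo state property and separates all unions of $N$ suffixes. No reservoir with fewer than $2N$ neurons separates all such unions, whatever its activation and coding.*

*Proof.* Each $f_a$ contracts the maximum norm by the factor $1/2$. The increasing maps $g_a(t)=\tanh(a+t/2)$ send $I=(-1,1)$ onto disjoint open intervals that do not contain $0$. Put $I_w=g_{w_1}\circ\dots\circ g_{w_k}(I)$. By induction on $k$, we have $h(x)_1\in I_w$ exactly when $w$ is a suffix of $x$. Moreover, $I_w$ and $I_{w'}$ are disjoint if neither word is a suffix of the other.

For $x\ne\varepsilon$, the addition formula for tanh gives $h(x)=\chi(h(x)_1)$, where

$$\chi_i(t)=\frac{t+\tau_i}{1+\tau_it},\qquad\tau_i=\tanh(i-1).$$

The functions $1,\chi_1,\dots,\chi_m$ are linearly independent, because $\chi_1(t)=t$ and the other $\chi_i$ have distinct poles. By comparing dimensions, they span the space of all functions

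$$\frac{P(t)}{\prod_{i=2}^m(1+\tau_it)},\qquad\deg P\le m.$$

The denominator is positive on $[-1,1]$.

Now let $N$ words be given. If one is empty, the constant $1$ separates the union. Otherwise, the union of their intervals consists of at most $N$ disjoint intervals $(t_j^-,t_j^+)$. The polynomial $P(t)=-\prod_j(t-t_j^-)(t-t_j^+)$ is positive exactly on this union. The corresponding affine function $\phi$ therefore has the correct sign on all nonempty words. For the empty word, observe that $0=(\chi(1)+\chi(-1))/2$ and $P(\pm1)\le0$, so $\phi(0)\le0$.

For the lower bound, let $m<2N$ and take $m+2$ different words of equal length. By Radon's theorem, they split into two groups whose states have intersecting convex hulls. The smaller group has at most $N$ words, and its union cannot be separated. ∎

We now turn to reservoirs of full rank. We need some notation for each letter $a$:

- $\zeta_a$ is the vector of signs of $u_a$.
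- $\alpha_{a,1}\le\dots\le\alpha_{a,m}$ are the absolute values of the entries of $u_a$.
- $i(a)$ is the position of the entry with the smallest absolute value.
- For a given integer $r$, the set $S_a$ contains the positions of the $r$ entries with the smallest absolute values.

We also add a symbol $\bot$, which stands for the last letter of the empty word, and put $\zeta_\bot=0$.

**Definition 3** (Admissible weights). The pair $(U,W)$ is *admissible* if the following conditions hold for some $1\le r<m$.

- **(A1)** For each letter $a$, we have $0<\alpha_{a,1}<\dots<\alpha_{a,m}$. Every square submatrix of $W$ is invertible. For distinct $b,c\in\Gamma\cup\{\bot\}$, no entry of $W(\zeta_c-\zeta_b)$ is zero.
- **(A2)** For each letter $a$, we have $\alpha_{a,r+1}>2\alpha_{a,1}$.
- **(A3)** For all $a,b\in\Gamma$, there is a vector $\xi^{ab}$ with sign vector $\zeta_a$ such that $p^{ab}=W^\top\xi^{ab}$ vanishes on $S_b$ and satisfies $p^{ab}\cdot(\zeta_c-\zeta_b)\le0$ for all $c\in\Gamma\cup\{\bot\}$.

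Roughly speaking, we will use a readout that is a concave function of the previous state. Its quadratic term penalizes any deviation from the target word, but it is very small for deviations in the distant past. Conditions (A2) and (A3) allow us to make the linear term fade even faster. The factor $2$ in (A2) comes from the square.

**Theorem 3.** *If $(U,W)$ is admissible, then there is an $s_0$ such that, for every $s\ge s_0$, the reservoir $(sU,W,\tanh)$ has the echo state property and is completely separating.*

*Proof.* The symbols $O$ and $o$ refer to $s\to\infty$. We write $X\asymp Y$ if $X/Y$ lies between two positive constants for large $s$. All these estimates depend only on $U$ and $W$. In particular, **they are uniform over all words and all positions in them**.

Put

$$\delta_{a,i}=e^{-2s|u_{a,i}|},\qquad\lambda_a=e^{-2s\alpha_{a,1}},\qquad\mu_a=e^{-2s\alpha_{a,r+1}}.$$

Then $\delta_{a,i}=o(\lambda_a)$ for $i\ne i(a)$ by (A1), and $\mu_a=o(\lambda_a^2)$ by (A2). For $h\in Q$, the number $z=(su_a+Wh)_i$ equals $su_{a,i}+O(1)$. Hence

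$$1-\zeta_{a,i}\tanh z\;\asymp\;\tanh'z\;\asymp\;-\zeta_{a,i}\tanh''z\;\asymp\;\delta_{a,i}.\tag{1}$$

Thus $f_a$ has Lipschitz constant $o(1)$ on $Q$, which gives the echo state property. Also, every word ending in $a$ has state $\zeta_a+o(1)$. The sign vectors are distinct by (A1), so $\zeta_a\cdot h-m+\frac12$ separates the single letter $a$. The constant $1$ separates $\varepsilon$.

Now fix $w=w_k\cdots w_1$ with $k\ge2$, and put $w_{k+1}=\bot$. For $0\le j\le k$, let $\hat h_j$ be the state of $w$ without its last $j$ letters, so that $\hat h_{j-1}=f_{w_j}(\hat h_j)$. The Jacobian of $f_{w_j}$ at $\hat h_j$ is $J_j=D_jW$, where $D_j$ is diagonal with entries $\asymp\delta_{w_j,i}$.

For a word $y\ne w$, let $n$ be the length of the longest common suffix of $y$ and $w$. Then $y$ ends in $w$ exactly when $n=k$. For $0\le j\le n$, define

$$d_j=h(y\text{ without its last }j\text{ letters})-\hat h_j.$$

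By maximality of $n$, there is a symbol $c\in\Gamma\cup\{\bot\}$ with $c\ne w_{n+1}$ and

$$d_n=\zeta_c-\zeta_{w_{n+1}}+o(1),\qquad|d_n|\asymp1.\tag{2}$$

For $1\le j\le n$ and any vector $v$, Taylor's theorem gives

$$v\cdot d_{j-1}=(J_j^\top v)\cdot d_j+\frac12\sum_i v_i\tanh''(z_i)\,(Wd_j)_i^2,\tag{3}$$

where each $z_i$ satisfies (1) with $a=w_j$. Since $W$ is invertible, $|D_jv|\asymp|J_j^\top v|$ for $v\neq0$. Therefore

$$v\cdot d_{j-1}=(J_j^\top v)\cdot d_j+O\big(|J_j^\top v|\,|d_j|^2\big).\tag{4}$$

The rest of the proof has three steps.

**Step 1: Up to constant factors, $|d_1|$ depends only on $w$ and $n$.**

By (A1), we can fix $\kappa>0$ with two properties. First, $|(Wd)_i|\ge2\kappa|d|$ for all $i$ whenever $d$ is a standard basis vector $e_l$ or a difference $\zeta_c-\zeta_b$. Second, the absolute value of each entry of $W$ is at least $2\kappa$ times the norm of its row. Define the cone

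$$\mathcal C=\{d:\ |(Wd)_i|\ge\kappa|d|\text{ for all }i\}.$$

By (2), $d_n\in\mathcal C$. If $d_j\in\mathcal C$, then the mean value theorem and (1) give $|(d_{j-1})_i|\asymp\delta_{w_j,i}|d_j|$ for every $i$. So $d_{j-1}$ has direction $\pm e_{i(w_j)}+o(1)$ and lies in $\mathcal C$ again. Because each step returns to the same cone, the constants do not accumulate. We obtain

$$d_j\in\mathcal C,\qquad|d_{j-1}|\asymp\lambda_{w_j}|d_j|\qquad(1\le j\le n).\tag{5}$$

Multiplying these estimates would lose a factor exponential in $n$. To avoid this loss, define $\ell_0=e_{i(w_1)}$ and $\ell_j=J_j^\top\ell_{j-1}$ for $1\le j\le k$.

Suppose that entry $i(w_j)$ of $\ell_{j-1}$ has absolute value at least $\kappa|\ell_{j-1}|$, which is true for $j=1$. Then $D_j\ell_{j-1}$ has norm $\asymp\lambda_{w_j}|\ell_{j-1}|$ and direction $\pm e_{i(w_j)}+o(1)$. Up to sign and an error $o(1)$, the direction of $\ell_j$ is therefore that of row $i(w_j)$ of $W$. In particular, all entries of $\ell_j$ have absolute value at least $\kappa|\ell_j|$, and the induction continues. Together with $d_j\in\mathcal C$, this yields

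$$|\ell_j|\asymp\lambda_{w_j}|\ell_{j-1}|\quad(1\le j\le k),\qquad|\ell_j\cdot d_j|\asymp|\ell_j||d_j|\quad(1\le j\le n).\tag{6}$$

Let $n\ge2$. By (4) and (6),

$$\ell_{j-1}\cdot d_{j-1}=(\ell_j\cdot d_j)\big(1+O(|d_j|)\big)\qquad(2\le j\le n-1).$$

By (2) and (5), $\sum_{j<n}|d_j|=o(1)$, so the product of these error factors is $1+o(1)$. Hence

$$|\ell_1||d_1|\asymp|\ell_{n-1}||d_{n-1}|\asymp\lambda_{w_n}|\ell_{n-1}|\asymp|\ell_n|.$$

Put $\Lambda_j=|\ell_j|/|\ell_1|$. These numbers do not depend on $y$. Using (2) for the case $n=1$, we conclude that

$$|d_1|\asymp\Lambda_n\quad(n\ge1),\qquad\Lambda_1=1,\qquad\Lambda_j=o(\Lambda_{j-1})\quad(2\le j\le k).\tag{7}$$

**Step 2: A linear term that fades faster than the square.**

We construct $p_1=p^{w_1w_2}+o(1)$, independent of $y$, such that the vectors $p_j=J_j^\top p_{j-1}$ satisfy

$$|p_j|=O(\mu_{w_j}|p_{j-1}|)\qquad(2\le j\le k).\tag{8}$$

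Write $S_j$ for $S_{w_j}$ and $F_j$ for its complement. Index sets as subscripts select entries of a vector or rows of a matrix. For $j=k,\dots,2$, we define a matrix $L_j=o(1)$ and the subspace

$$E_j=\{p:\ p_{S_j}=L_jp_{F_j}\}.$$

We require that every $p\in E_j$ satisfies $|D_jp|=O(\mu_{w_j}|p|)$ and, if $j<k$, also $J_j^\top p\in E_{j+1}$. For $j=k$, we take $L_k=0$.

Given $L_{j+1}$, put $v=D_jp$. The condition $W^\top v\in E_{j+1}$ reads $Mv=0$, where

$$M=(W^\top)_{S_{j+1}}-L_{j+1}(W^\top)_{F_{j+1}}\in\mathbb R^{r\times m}.$$

By (A1), there is a constant $\eta>0$, depending only on $W$, such that the columns of $M$ indexed by $S_j$ form a matrix with inverse $O(1)$ whenever $\|L_{j+1}\|\le\eta$. In that case, $Mv=0$ is equivalent to $v_{S_j}=Av_{F_j}$ for a matrix $A=O(1)$.

Let $L_j=(D_j^S)^{-1}AD_j^F$, where $D_j^S$ and $D_j^F$ are the diagonal blocks of $D_j$ on $S_j$ and $F_j$. For $p\in E_j$, we then have $Mv=0$ and $|v|=O(|v_{F_j}|)=O(\mu_{w_j}|p|)$. Moreover,

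$$\|L_j\|=O\big(e^{-2s(\alpha_{w_j,r+1}-\alpha_{w_j,r})}\big)=o(1).$$

So $\|L_j\|\le\eta$ for large $s$, and the induction continues with the same constants.

Let $p_1$ be the element of $E_2$ that agrees with $p^{w_1w_2}$ on $F_2$. Since $p^{w_1w_2}$ vanishes on $S_2$, we have $p_1=p^{w_1w_2}+o(1)$. Furthermore, $p_{j-1}\in E_j$ for $2\le j\le k$, which proves (8).

We now estimate $p_1\cdot d_1$. If $n=1$, then (2) and (A3) give

$$p_1\cdot d_1\le o(1)\,|d_1|^2.\tag{9}$$

If $n\ge2$, put $\theta_j=|p_j||d_j|^2$. By (5) and (8),

$$\theta_j=O(\mu_{w_j}/\lambda_{w_j}^2)\,\theta_{j-1}=o(1)\,\theta_{j-1}\qquad(2\le j\le n).$$

Repeated use of (4) gives $p_1\cdot d_1=p_n\cdot d_n+O(\theta_2+\dots+\theta_n)$, and $p_n\cdot d_n=O(\theta_n)$ by (2). Summing the geometric series and using $|p_1|=O(1)$, we obtain

$$|p_1\cdot d_1|=o(1)\,|d_1|^2.\tag{10}$$

**Step 3: The readout.**

Write $a=w_1$. The vector $\xi=(W^\top)^{-1}p_1$ equals $\xi^{w_1w_2}+o(1)$. Hence $p_0=D_1^{-1}\xi$ satisfies

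$$J_1^\top p_0=p_1,\qquad\zeta_{a,i}(p_0)_i\asymp1/\delta_{a,i}.$$

Define $\psi(y)=p_0\cdot(h(w)-h(y))$.

Let $y\ne w$ and $n\ge1$. In (3) with $j=1$ and $v=p_0$, every coefficient $-(p_0)_i\tanh''(z_i)$ is $\asymp1$ by (1). Thus

$$\psi(y)+p_1\cdot d_1\asymp|Wd_1|^2\asymp|d_1|^2.$$

By (7), (9), and (10), there are constants $0<c_1\le1\le C_1$ such that

$$\psi(y)\ge c_1\Lambda_n^2\quad(n\ge1),\qquad\psi(y)\le C_1\Lambda_n^2\quad(n\ge2).$$

Next, let $n=0$. The $i$-th summand of $\psi(y)$ is

$$|(p_0)_i|\,\big(\zeta_{a,i}h(w)_i-\zeta_{a,i}h(y)_i\big).$$

Since $\zeta_{a,i}h(y)_i\le1$, this is at least $-O(1)$ by (1). Now $h(y)=\zeta_c+o(1)$ for some symbol $c\ne a$. At a position where $\zeta_c$ and $\zeta_a$ differ, the summand is at least $|(p_0)_i|/2$, which tends to infinity. So $\psi(y)\ge1$ for large $s$.

Altogether, $\psi(y)\ge c_1\Lambda_{k-1}^2$ if $y$ does not end in $w$, and $\psi(y)\le C_1\Lambda_k^2$ if it does. The latter includes $y=w$, where $\psi=0$. By (7), $C_1\Lambda_k^2<c_1\Lambda_{k-1}^2$ for large $s$. Hence

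$$\phi(h)=c_1\Lambda_{k-1}^2+p_0\cdot(h-h(w))$$

separates $w$. None of the lower bounds that we imposed on $s$ depends on $w$ or $y$. ∎

### 3.2 Initialization

It remains to show that random initialization produces admissible weights. We use four standard facts (Boucheron et al., 2013; Davidson and Szarek, 2001; Vershynin, 2018).

- An $L$-Lipschitz function of a standard Gaussian vector falls more than $t$ below its mean with probability at most $e^{-t^2/(2L^2)}$.
- A standard Gaussian $m\times m$ matrix has operator norm above $3\sqrt m$ with probability at most $e^{-m/2}$.
- The unit sphere of a $d$-dimensional space has an $\eta$-net with at most $(1+2/\eta)^d$ points.
- By Hoeffding's inequality, a sum of independent variables with ranges of lengths $b_i$ exceeds its mean by more than $t$ with probability at most $\exp(-2t^2/\sum_i b_i^2)$.

**Theorem 4.** *Let the $q$ letters be one-hot coded, and let $U\in\mathbb R^{m\times q}$ and $W\in\mathbb R^{m\times m}$ have independent standard Gaussian entries. There are absolute constants $c_0,C_0>0$ such that the following holds.*

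*(a) With probability at least $1-C_0q^3e^{-c_0m}$, there is for every $\rho>0$ an $s_0=s_0(U,W,\rho)$ such that $(sU,\rho W,\tanh)$ has the echo state property and is completely separating for all $s\ge s_0$.*

*(b) With probability at least $1-(2^m+1)e^{-q/3^m}$, there is a letter $a$ such that $(sU,\rho W,\tanh)$ is not $a$-separating for any $s,\rho>0$.*

Thus $O(\log(q/\delta))$ neurons succeed with probability $1-\delta$, whereas $m\le\frac12\log_3q$ neurons fail with probability tending to one as $q\to\infty$.

*Proof.* (a) Admissibility is unchanged if $W$ is multiplied by $\rho>0$. By Theorem 3, it suffices to bound the probability that $(U,W)$ is not admissible. By enlarging $C_0$, we may assume that $m$ exceeds any fixed constant. Put $r=\lfloor10^{-4}m\rfloor-1$.

*Condition (A1).* The sign vectors are pairwise distinct except with probability $q^22^{-m}$. If they are distinct, (A1) holds almost surely.

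*Condition (A2).* Choose $\tau>0$ such that a standard Gaussian lies in $[-2\tau,2\tau]$ with probability $10^{-5}$. Except with probability exponentially small in $m$, the vector $u_a$ has at least one entry in $[-\tau,\tau]$ and, by Hoeffding's inequality, at most $r$ entries in $[-2\tau,2\tau]$. Then $\alpha_{a,r+1}>2\tau\ge2\alpha_{a,1}$.

*Condition (A3).* Fix $a,b\in\Gamma$, possibly equal. Conditional on any value of $U$, the matrix $G=\operatorname{diag}(\zeta_a)W$ is standard Gaussian. So $G$ is independent of $U$.

Condition on $u_b$. Let $V$ be the $(r+1)$-dimensional space spanned by $\zeta_b$ and the $e_i$ with $i\in S_b$, and let $\Pi$ be the orthogonal projection onto $V$. The compact convex set

$$Z=\{\Pi G^\top z:\ z\in[1,2]^m\}\subset V$$

has the support function

$$H(v)=\sum_{i=1}^m\max\{(Gv)_i,\,2(Gv)_i\}\qquad(v\in V).$$

For a fixed unit vector $v$, this is a $2\sqrt m$-Lipschitz function of the standard Gaussian vector $Gv$, with mean $m/\sqrt{2\pi}>0.39m$. Hence $H(v)\ge0.29m$ except with probability $e^{-m/800}$.

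The unit sphere of $V$ has a $1/60$-net with at most $121^{r+1}\le e^{m/2000}$ points. Except with exponentially small probability, the bound holds on the entire net and $\|G\|\le3\sqrt m$. Then $H$ is $6m$-Lipschitz, so $H\ge0.19m$ on the unit sphere. Consequently, $Z$ contains the ball of radius $m/10$ around the origin of $V$.

Let $\zeta'\in V$ be $\zeta_b$ with its entries on $S_b$ replaced by zeros. On the event above, let $z$ be the point of least norm in $[1,2]^m$ with

$$\Pi G^\top z=\frac{\sqrt m}{10}\,\zeta'.$$

Put $\xi^{ab}=\operatorname{diag}(\zeta_a)z$, which has sign vector $\zeta_a$. Then $p^{ab}=G^\top z$ vanishes on $S_b$, and

$$p^{ab}\cdot\zeta_b=\frac{\sqrt m\,(m-r)}{10}\ge\frac{m^{3/2}}{20},\qquad|p^{ab}|\le6m.$$

This proves the inequality in (A3) for $c=\bot$, and the case $c=b$ is trivial.

The vector $p^{ab}$ is a function of $(G,u_b)$. For every letter $c\ne b$, including $c=a$ when $a\ne b$, the uniform sign vector $\zeta_c$ is independent of this pair. By Hoeffding's inequality, $p^{ab}\cdot\zeta_c>m^{3/2}/20$ has probability at most $e^{-m/28800}$. A union bound over $a$, $b$, and $c$ proves (a).

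(b) Divide the real line into three intervals of Gaussian measure $1/3$. This divides $\mathbb R^m$ into $3^m$ boxes of equal measure. With the stated probability, the central box contains some $u_a$ and each of the $2^m$ corner boxes contains some $u_c$.

A single letter $c$ has state $\tanh(su_c)$, which is strictly increasing in each coordinate of $u_c$. Hence the differences $h(c)-h(a)$ take all $2^m$ strict sign patterns, for every $s>0$. For any affine $\phi$, one of these patterns agrees with the signs of its nonzero linear coefficients. The corresponding letter $c\ne a$ satisfies $\phi(h(c))\ge\phi(h(a))$, so $\phi$ does not separate $a$. ∎

### 3.3 Margins

Although longer suffixes need no additional neurons, they do need additional precision. We say that $w$ is separated with *margin* $\gamma>0$ if some unit vector $v$ satisfies $v\cdot(h(x)-h(y))\ge\gamma$ whenever $x$ ends in $w$ and $y$ does not.

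**Theorem 5.** *(a) If a reservoir with $m\ge2$ neurons and states in $Q$ separates all words of length $k\ge1$ with margin $\gamma$, then*

$$\gamma\le8\sqrt m\,\big(2m/q^k\big)^{2/(m-1)}.$$

*(b) For one-hot coding and every $0<\lambda<1/q$, there is a two-neuron tanh reservoir with the echo state property that separates all words of every length $k\geq1$ with margin $c_2\lambda^{2k}$, where $c_2>0$ does not depend on $k$.*

*Proof.* (a) Put $B=\sqrt m$, so that all states have norm at most $B$ and $\gamma\le2B$. For each word $w$ of length $k$, let $v_w$ be its separating unit vector. Choose $t_w\ge B$ such that $z_w=h(w)+t_wv_w$ has norm $2B$. For $w\ne w'$, the inequality $|X+Y|^2\ge4X\cdot Y$ gives

$$|z_w-z_{w'}|^2\ge4\,(h(w)-h(w'))\cdot(t_wv_w-t_{w'}v_{w'})\ge8B\gamma.$$

The open balls of radius $R=\sqrt{2B\gamma}\le2B$ around the points $z_w$ are therefore disjoint. They lie in the shell with radii $2B-R$ and $2B+R$. Comparing volumes yields

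$$q^kR^m\le(2B+R)^m-(2B-R)^m\le2Rm(4B)^{m-1},$$

which rearranges to the claim.

(b) Choose $\lambda<\omega<1/q$ and then $T\in(0,1)$ with $\omega\tanh'T\ge\lambda$. Choose numbers $b_a$ such that the intervals $[b_a,b_a+\omega T]$ are disjoint subsets of $(0,T)$. We use the reservoir

$$f_a(h)_i=\tanh(b_a+i-1+\omega h_1)\qquad(i=1,2),$$

which contracts the maximum norm.

The maps $g_a(t)=\tanh(b_a+\omega t)$ have derivative at least $\lambda$ on $I=[0,T]$. They send $I$ onto disjoint closed intervals in $(0,T)$. Let $\gamma_0>0$ be the smallest distance between two of these intervals or between one of them and $0$.

Define $I_w=[t^-,t^+]$ as in the proof of Theorem 2. If $y$ ends in $w$, then $h(y)_1\in I_w$. Otherwise, removing the common suffix, which has at most $k-1$ letters, leaves a point and an interval at distance at least $\gamma_0$. So $h(y)_1$ has distance at least $\gamma_0\lambda^{k-1}$ from $I_w$.

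As in Theorem 2, there is an affine function $\phi$ with

$$\phi(\chi(t))=\frac{(t-t^-)(t^+-t)}{1+\tau_2t}.$$

Its coefficients depend linearly on those of the numerator and are thus bounded independently of $w$. It is nonnegative on the states of words ending in $w$, and at most $-\gamma_0^2\lambda^{2k-2}/2$ on the states of all other nonempty words. Finally, $\phi(0)=(\phi(\chi(1))+\phi(\chi(-1)))/2\le-1/2$. Normalizing the linear part of $\phi$ gives the claimed margin. ∎

## 4 Conclusion

We have shown that the separation hypothesis for reservoir stack machines can be met independently of the number and length of the automaton's rules. Two designed tanh neurons suffice for every finite alphabet. With Gaussian weights, one-hot coding, and sufficiently large input gain, the required number of neurons is $\Theta(\log q)$. No finite linear reservoir suffices. The mechanism in both positive results is the curvature of the activation function, and an exponentially decaying margin is unavoidable for bounded states.

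Our analysis of random reservoirs covers the two ends of the gain scale. It remains open whether a Gaussian reservoir with fixed gain and fixed spectral radius is completely separating with probability tending to one as its size grows. Our proof does not apply there, because it relies on saturation to pull the contraction rates of the neurons apart.

## References

Ballarin, G., Grigoryeva, L., Ortega, J.-P., 2025. Memory capacity of nonlinear recurrent networks: Is it informative? arXiv:2502.04832.

Boucheron, S., Lugosi, G., Massart, P., 2013. *Concentration Inequalities.* Oxford University Press.

Boutaib, Y., 2024. Separation capacity of linear reservoirs with random connectivity matrix. arXiv:2404.17429.

Bronshtein, E.M., Ivanov, L.D., 1975. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal* 16.

Cover, T.M., 1965. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers* EC-14.

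Dambre, J., Verstraeten, D., Schrauwen, B., Massar, S., 2012. Information processing capacity of dynamical systems. *Scientific Reports* 2.

Davidson, K.R., Szarek, S.J., 2001. Local operator theory, random matrices and Banach spaces. In: *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Dudley, R.M., 1974. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10.

Feng, D.-J., Käenmäki, A., 2018. Self-affine sets in analytic curves and algebraic surfaces. *Annales Academiae Scientiarum Fennicae Mathematica* 43.

Gale, D., 1963. Neighborly and cyclic polytopes. *Proceedings of Symposia in Pure Mathematics* 7.

Gallicchio, C., Micheli, A., 2011. Architectural and Markovian factors of echo state networks. *Neural Networks* 24.

Grigoryeva, L., Ortega, J.-P., 2018. Echo state networks are universal. *Neural Networks* 108.

Grivas, A., Vergari, A., Lopez, A., 2024. Taming the sigmoid bottleneck: Provably argmaxable sparse multi-label classification. *Proceedings of AAAI*.

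Hammer, B., Tiňo, P., 2003. Recurrent neural networks with small weights implement definite memory machines. *Neural Computation* 15.

Hirsch, M.W., Pugh, C.C., Shub, M., 1977. *Invariant Manifolds.* Springer.

Jaeger, H., 2002. Short term memory in echo state networks. GMD Report 152.

Manjunath, G., Jaeger, H., 2013. Echo state property linked to an input: Exploring a fundamental characteristic of recurrent neural networks. *Neural Computation* 25.

Paaßen, B., Schulz, A., Hammer, B., 2021. Reservoir stack machines. *Neurocomputing.* doi:10.1016/j.neucom.2021.05.106.

Siegelmann, H.T., Sontag, E.D., 1995. On the computational power of neural nets. *Journal of Computer and System Sciences* 50.

Tetenov, A., Davydkin, I., 2002. Hausdorff dimension of the set of extreme points of a self-similar set. arXiv:math/0202215.

Vershynin, R., 2018. *High-Dimensional Probability.* Cambridge University Press.
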